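\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\gmin}{g_{\min}}
\newcommand{\uchi}{\underline{\chi}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}

\title{Paying the Bulk Only Once: Sharp Transience Bounds for Weakly Hierarchical Timed Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Transience Bounds for Weakly Hierarchical Timed Petri Nets}
\institute{}
\maketitle

\begin{abstract}
We study the time that an emergency call center needs to absorb a bulk of $M$ extra calls. The center is a priority-free continuous timed Petri net with one input. Its dynamics is that of a non-Zeno semi-Markov decision process, and its capacity exceeds the arrival rate by a margin $\uchi>0$. For hierarchical nets, Allamigeon, Boyet and Gaubert obtained a bound with leading term $d^+M/\uchi$, where $d^+$ counts the resource constraints along the chain of treatment, and left open the improvement of this factor. We replace it by $1$: the transience time lies between $M/\uchi-\tmax$ and $M/\uchi+n\tmax$, where $n$ is the number of states other than the input and $\tmax$ is the largest sojourn time. Both ends are sharp. The estimate holds for the larger class of weakly hierarchical nets, in which every proper policy is acyclic. This class can be recognized in polynomial time. For positive sojourn times, it consists exactly of the nets that recover in finite time for every marking with a positive margin. Outside this class, the transience time is still $M/\uchi+O(1)$, provided that both it and $\uchi$ are finite.

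\keywords{Continuous Timed Petri Nets \and Transience Bound \and Emergency Call Centers \and Semi-Markov Decision Processes \and Stochastic Shortest Path}
\end{abstract}

\section{Introduction}

\paragraph{Context.}
After an exceptional event, an emergency call center works off a backlog while ordinary calls keep coming. Callers are delayed as long as this lasts, so staffing decisions should take the recovery time into account. Such centers have been modeled by timed Petri nets~\cite{ABG15,ABG21}. In the continuous approximation, the counters of a priority-free net with a stoichiometric invariant obey the dynamic programming equation of a semi-Markov decision process (SMDP)~\cite{CGQ95,ABG21}.

Allamigeon, Boyet and Gaubert~\cite{ABG22} used this correspondence to bound the time $\theta^*$ after which a bulk of $M$ calls has been absorbed. They assume that the net is \emph{hierarchical} and that its intrinsic throughput exceeds the arrival rate by $\uchi>0$. They prove a state-by-state bound~\cite[Th.~7]{ABG22} and deduce that
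\begin{equation}\label{eq:old}
\theta^*\le d^+\,M/\uchi+d\,\tmax .
\end{equation}
Here $d$ is the depth of the hierarchy, and $d^+$ is the largest number of resource-constrained tasks along a descending path. The bulk is thus charged once for each of these tasks. Improving the factor $d^+$ is the problem left open at the end of~\cite{ABG22}.

\paragraph{Contribution.}
We keep the standing assumptions of~\cite{ABG22}: a single input, no Zeno behavior, and a positive margin. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:bulk}) concerns \emph{weakly hierarchical} nets, meaning that all proper policies are acyclic. For them,
\begin{equation}\label{eq:new}
M/\uchi-\tmax\;\le\;\theta^*\;\le\;M/\uchi+D .
\end{equation}
The delay $D$ is a sum of at most $n$ sojourn times, and $D\le d\,\tmax$ for hierarchical nets. It does not depend on $M$, on the staffing, or on the values of the positive routing proportions. Both inequalities are sharp (Proposition~\ref{prop:sharp}). State by state, the sum of the terms proportional to $M$ in the bound of~\cite{ABG22} is replaced by the largest of them. The theorem also allows the extra calls to arrive gradually. It then shows that the net behaves, up to a bounded time shift, like a single server working at the speed of the bottleneck.

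Weakly hierarchical nets include hierarchical nets, timed event graphs, and call centers with parallel tasks that are of neither kind. They can be recognized in polynomial time (Proposition~\ref{prop:test}). When sojourn times are positive, the class cannot be enlarged: any other net has a marking with a positive margin for which the input is never caught up exactly (Theorem~\ref{thm:necessary}).

Finally, we drop all structural assumptions. Theorem~\ref{thm:general} gives an explicit convergence estimate, and shows that $\theta^*=M/\uchi+O(1)$ whenever $\theta^*$ and $\uchi$ are finite. The additive term may then depend on the marking, and this is unavoidable.

\paragraph{Related work.}
The closest work is~\cite{ABG22}. We take from it the model, the reduction to a stochastic shortest path (SSP) problem~\cite{BT91}, and the idea of comparing a trajectory with an affine regime, which we use in Theorems~\ref{thm:lower} and~\ref{thm:general}. Later work on these nets deals with stationary regimes under priorities~\cite{ACG24,ACG25}. We know of no earlier improvement of~\eqref{eq:old}.

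For timed event graphs, transients are studied by max-plus methods, in which cycles are removed from or inserted in a single optimal walk~\cite{BCOQ92,HA99,MNS14}. That a burst should be paid only once is a classical principle of network calculus~\cite{LT01}; see also~\cite{Fri65} for tandem queues and~\cite{HWS25} for networks with feedback. The single-server envelope used below comes from that theory. The additional difficulty here is that routing proportions put averages inside the feedback loops, so that the dynamics is not min-plus linear.

For Markov decision processes, the speed of value iteration is studied in~\cite{SF79,Bon07}. Acyclic optimal policies underlie Dijkstra-like methods for SSP problems, see Vladimirsky~\cite{Vla08}. He calls a problem explicitly causal when all policies are acyclic. We ask this only of proper policies, since resource pools create cycles. Our key step adapts the fact that a policy which is greedy for a uniformly improvable value function is proper~\cite[Th.~2]{Han11}. After a bulk, the value function moves in the opposite direction, and greedy policies can be improper. They become proper again once the input is slowed down to just below the speed of the bottleneck.

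The main ideas are explained next to the statements, and full proofs are given in the appendix.

\section{Two Petri net models of a medical call center}\label{sec:example}

Our running example is the center of~\cite{ABG21,ABG22}. Each call is answered by one of $N_A$ assistants, which takes a time $\tau_1$. A proportion $\pi\in(0,1)$ of the calls then need one of $N_P$ physicians. The assistant waits for the physician and gives a briefing of duration $\tau_2$, after which the physician talks to the patient for a time $\tau_3$. Let $z_0(t)$ count the arrivals, and $z_1(t),\dots,z_5(t)$ the firings of the other transitions. Writing $\wedge$ for the minimum, we have
\begin{equation}\tag{EMS}\label{eq:ems}
\begin{aligned}
z_1(t)&=z_0(t)\wedge\big(N_A+z_2(t)+z_4(t)\big), &\quad z_2(t)&=(1-\pi)z_1(t-\tau_1),\\
z_3(t)&=\pi z_1(t-\tau_1)\wedge\big(N_P+z_5(t)\big), & z_4(t)&=z_3(t-\tau_2),\\
z_5(t)&=z_4(t-\tau_3).
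\end{aligned}
\end{equation}

We also consider a variant with a parallel task. As soon as a call is found to be serious, a search for an ambulance begins. It lasts $\tau_4$, and the physician is released only when both the consultation and the search are over. The last equation becomes
\begin{equation}\tag{EMS$'$}\label{eq:ems2}
z_5(t)=z_4(t-\tau_3)\wedge\pi z_1(t-\tau_1-\tau_4).
\end{equation}
All the durations $\tau_k$ are positive. We shall see that the variant is weakly hierarchical but not hierarchical.

\section{The semi-Markov model}\label{sec:smdp}

The set of states is $S=\{0,1,\dots,n\}$, where $0$ is the input. Each state $i\ne0$ has its own finite nonempty set of actions $A_i$, and state $0$ has none. An action $a$ has a cost $c^a$, a sojourn time $t^a\ge0$, and a probability vector $(p^a_j)_{j\in S}$ with support $\supp(a)$. We set $\tmax=\max_a t^a$ and suppose that $\tmax>0$. Given the input $v(0,\cdot)$, the dynamics is
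\begin{equation}\tag{DP}\label{eq:dp}
v(i,t)=\min_{a\in A_i}\Big\{c^a+\sum_{j\in S}p^a_j\,v(j,t-t^a)\Big\},\qquad i\ne0,\ t\ge0 .
\end{equation}
In the correspondence of~\cite{ABG21}, states are transitions, actions are places, costs are normalized initial markings, and the $v(i,\cdot)$ are normalized counters. We use the word \emph{net} for such a system. The usual arrival rate is denoted by $\lambda>0$.

A \emph{walk} is a sequence $(i_0,a_0,i_1,\dots,a_{m-1},i_m)$ with $m\ge0$, $a_r\in A_{i_r}$ and $i_{r+1}\in\supp(a_r)$. Its \emph{duration} is $\sum_r t^{a_r}$, and $i_m$ is said to be \emph{accessible} from $i_0$. A walk is a \emph{path} if its states are distinct, and a \emph{cycle} if $m\ge1$ and $i_m=i_0$.

A \emph{policy} $\sigma$ selects an action $\sigma(i)\in A_i$ for each $i\neq0$. Its walks are those made of selected actions. It is \emph{proper} if it has a walk from every state to $0$, and \emph{acyclic} if it has no cycle. It defines vectors $c^\sigma$ and $t^\sigma$, and a Markov chain in which $0$ is absorbing. By a \emph{final class} we mean a recurrent class $F\ne\{0\}$ of such a chain, together with the actions selected on it. A policy is therefore proper if and only if it has no final class. If $\mu$ is the invariant probability of $F$, the \emph{margin} of $F$ is
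\[
\chi(F)=\frac{\langle\mu,c^\sigma\rangle}{\langle\mu,t^\sigma\rangle}-\lambda .
\]
The next two assumptions are those of~\cite{ABG22}. They are in force throughout.

\begin{assumption}[no Zeno behavior]\label{ass:A}
Every final class uses an action with positive sojourn time.
\end{assumption}

\begin{assumption}[sufficient staffing]\label{ass:B}
State $0$ is accessible from every state, and every final class has a positive margin.
\end{assumption}

We denote by $\chi_i$ the least margin of a final class accessible from $i$, and set $\uchi=\min_i\chi_i$. We use the conventions $\min\emptyset=\infty$ and $M/\infty=0$.

\paragraph{Example.}
Dividing $z_0,\dots,z_5$ by $1,1,1-\pi,\pi,\pi,\pi$ puts~\eqref{eq:ems} in the form~\eqref{eq:dp}. The only action with two successors belongs to state $1$. It has cost $N_A$ and leads to $2$ or $4$ with probabilities $1-\pi$ and $\pi$. There are two final classes, and $\uchi=(\lambda_A\wedge\lambda_P)-\lambda$, where
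\[
\lambda_A=\frac{N_A}{\tau_1+\pi\tau_2},\qquad \lambda_P=\frac{N_P}{\pi(\tau_2+\tau_3)} .
\]
The variant~\eqref{eq:ems2} has an extra action from $5$ to $1$. This creates a third final class, of margin $\lambda_{AP}-\lambda$, where $\lambda_{AP}=(N_A+N_P)/(\tau_1+\pi(\tau_2+\tau_4))$.

\section{Deficit with respect to the congestion-free regime}\label{sec:deficit}

\subsection{Slacks, surges and catch-up times}

We use one result of SSP theory, due to Bertsekas and Tsitsiklis~\cite{BT91}; see~\cite[Prop.~5 and Th.~3]{ABG22} for the present form. Under Assumptions~\ref{ass:A} and~\ref{ass:B}, the system
\begin{equation}\label{eq:bellman}
u(0)=0,\qquad u(i)=\min_{a\in A_i}\Big\{c^a-\lambda t^a+\sum_j p^a_j\,u(j)\Big\}\quad(i\ne0)
\end{equation}
has a unique solution $u^*$. The congestion-free regime is $v(i,t)=\lambda t+u^*(i)$.

The \emph{slack} of $a\in A_i$ is $g^a=c^a-\lambda t^a+\sum_jp^a_ju^*(j)-u^*(i)\ge0$. An action with zero slack is called \emph{optimal}, and every state $i\ne0$ has one. For a final class $F$, the invariance of $\mu$ gives
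\begin{equation}\label{eq:margin}
\langle\mu,g^\sigma\rangle=\chi(F)\,\langle\mu,t^\sigma\rangle>0 .
\end{equation}
Hence every policy made of optimal actions is proper. We fix such a policy $\sigma^*$.

Let $M>0$. A \emph{profile} is a nonincreasing function $x:\R\to[0,M]$ equal to $M$ on $(-\infty,0)$. We suppose that the net is in the congestion-free regime for $t<0$, and that
\[
v(0,t)=\lambda t+M-x(t)
\]
for some profile $x$. Thus $x(t)$ is the number of extra calls still to come. We call this a \emph{surge}. The \emph{bulk} is the case where $x(t)=0$ for $t\ge0$. The \emph{deficit} is
\[
w(i,t)=\lambda t+u^*(i)+M-v(i,t).
\]
It equals $M$ for $t<0$, and $w(0,\cdot)=x$. Equation~\eqref{eq:dp} becomes $w=Tw$ for $i\ne0$ and $t\ge0$, where
\begin{equation}\label{eq:T}
(Ty)(i,t)=\max_{a\in A_i}\Big\{-g^a+\sum_jp^a_j\,y(j,t-t^a)\Big\}.
\end{equation}

\begin{proposition}\label{prop:exist}
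These conditions determine a unique function $w$, and each $w(i,\cdot)$ is a profile.
\end{proposition}

For the bulk, the \emph{catch-up times} are
\[
\theta_i=\inf\{t\ge0 : w(i,t)=0\},\qquad \theta^*=\max_i\theta_i .
\]
These are the times studied in~\cite[\S4.2]{ABG22}, for a bulk arriving at time $0$. We do not need the normalization made there that actions leading to $0$ are instantaneous.

\subsection{A lower bound by a single server}

For $0<\rho<\infty$, a fluid server of speed $\lambda+\rho$ fed by $v(0,\cdot)$ has output $\inf_{s\le t}\{v(0,s)+(\lambda+\rho)(t-s)\}$. Its deficit is
\begin{equation}\label{eq:q}
q_\rho(t)=\sup_{s\le t}\{x(s)-\rho(t-s)\}.
\end{equation}
We set $q_\infty=x$. For the bulk, $q_\rho(t)=0$ if and only if $t\ge M/\rho$.

Let $D_i^*\in[0,\infty]$ be the supremum of the durations of the walks that start at $i$ and use only optimal actions. The next result needs no hierarchy.

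\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{ass:A} and~\ref{ass:B} hold.
\begin{enumerate}[label=(\roman*)]
\item Every final class $F$ contains a state $j$ such that $w(j,t)\ge q_{\chi(F)}(t+\tmax)$ for every surge and every $t$.
\item For the bulk, $\theta^*\ge M/\uchi-\tmax$. Moreover, for every state $i$, we have $\theta_i\ge D^*_i$ and $\theta_i\ge M/\chi_i-C_i$, where $C_i$ does not depend on $M$.
\end{enumerate}
\end{theorem}

\section{Catching up the input in finite time}\label{sec:finite}

\subsection{Weakly hierarchical configurations}

A net is \emph{hierarchical}~\cite[Assumptions~D and~E]{ABG22} if there is a partial order on $S$ with three properties. Each action of a state $i\ne0$ is either \emph{descending} (all its successors are $<i$) or \emph{ascending} (all its successors are $\ge i$). Each state $i\ne0$ has a descending action. Every policy that uses an ascending action is improper. One order is then decreased by all proper policies. We allow the order to depend on the policy.

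\begin{definition}
A net is \emph{weakly hierarchical} if every proper policy is acyclic.
\end{definition}

Call an action \emph{usable} if some proper policy selects it. Both notions depend only on the supports of the actions, and can be tested without listing the policies.

\begin{proposition}\label{prop:test}
\begin{enumerate}[label=(\roman*)]
\item An action $a\in A_i$ is usable if and only if there is a path from $\supp(a)$ to $0$ that avoids $i$.
\item A net fails to be weakly hierarchical if and only if, for some $i\ne0$ and $a\in A_i$, there are two paths with no common state that start in $\supp(a)$ and end at $i$ and at $0$ respectively. This can be decided in polynomial time.
\end{enumerate}
\end{proposition}

In particular, a net in which every action has a single successor, as in a timed event graph, is weakly hierarchical.

\paragraph{Example.}
In both call centers, only state $1$ has an action with two successors, and every path from these successors to $0$ passes through $1$. Both nets are thus weakly hierarchical. The net~\eqref{eq:ems} is hierarchical~\cite{ABG22}. The net~\eqref{eq:ems2} is not: the three actions of the cycle $3\to5\to4\to3$ are usable, and they cannot all be descending.

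\subsection{The transience bound}

A \emph{route} is a walk $\gamma=(i_0,a_0,\dots,i_m)$ made of usable actions. It may visit a state several times. Its \emph{length} counts only the steps that reach a new state:
\[
|\gamma|=\sum_{r\,:\;i_{r+1}\notin\{i_0,\dots,i_r\}}t^{a_r}.
\]
Let $\Gamma_i$ be the set of routes from $i$ to $0$, and put
\[
D_i=\max_{\gamma\in\Gamma_i}|\gamma|,\qquad D=\max_iD_i\le n\,\tmax .
\]

We next attach a margin to each state. Let $L(i)$ be the set of states $\ell$ such that there is a route from $i$ to $\ell$ but none from $\ell$ to $i$. Let $\Cc(i)$ be the set of states accessible from $i$ by walks that avoid $L(i)$; these walks may use any action. Let $\chi^{(i)}$ be the least margin of a final class contained in $\Cc(i)$, so that $\chi^{(0)}=\infty$. The margin of a route is
\[
\chi(\gamma)=\min_{0\le r\le m}\chi^{(i_r)} .
\]
Note that $\chi(\gamma)\ge\chi_i$ for $\gamma\in\Gamma_i$, and that $|\gamma|$ and $\chi(\gamma)$ take finitely many values.

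\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:A} and~\ref{ass:B} hold and that the net is weakly hierarchical. Then, for every surge, every state $i$ and every $t\in\R$,
\begin{equation}\label{eq:main}
w(i,t)\le\max_{\gamma\in\Gamma_i}\,q_{\chi(\gamma)}\big(t-|\gamma|\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:sandwich}
q_{\uchi}(t+\tmax)\le\max_{i\in S}w(i,t)\le q_{\uchi}(t-D).
\end{equation}
\end{theorem}

The idea of the proof is to place a fictitious server in front of the net, slightly slower than the bottleneck. This can only increase the deficits. All deficits then decrease more slowly than any margin, so that, by~\eqref{eq:margin}, the actions attaining the maximum in~\eqref{eq:T} at a given time cannot form a final class. They form a proper policy, which is acyclic. This policy changes with time, but acyclicity at each instant is enough to trace a deficit back to the input, going back in time only when a new state is met. To get a separate margin for each route, we apply this argument to each set $\Cc(i)$ in turn.

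\begin{corollary}\label{cor:bulk}
Under the assumptions of Theorem~\ref{thm:main}, the catch-up times after a bulk satisfy
\begin{equation}\label{eq:state}
\theta_i\le\max_{\gamma\in\Gamma_i}\Big\{|\gamma|+\max_{r}\frac{M}{\chi^{(i_r)}}\Big\}\le D_i+\frac{M}{\chi_i}.
\end{equation}
In particular, $\theta_i=M/\chi_i+O(1)$ as $M\to\infty$, and~\eqref{eq:new} holds for every $M>0$.
\end{corollary}

To compare this with~\cite{ABG22}, we check that the notation agrees.

\begin{lemma}\label{lem:hier}
In a hierarchical net, the routes are the descending paths, and their length is their duration. If $i\ne0$ has no ascending action, then $\chi^{(i)}=\infty$. Otherwise, $\Cc(i)$ and $\chi^{(i)}$ are the set and the growth rate so denoted in~\cite{ABG22}.
\end{lemma}

Once its recursion is unrolled, \cite[Th.~7]{ABG22} therefore reads
\[
\theta_i\le\max_{\gamma\in\Gamma_i}\Big\{|\gamma|+\sum_{r}\frac{M}{\chi^{(i_r)}}\Big\},
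\]
and~\eqref{eq:state} replaces the sum by a maximum. Suppose moreover that each state $i\neq0$ has only one descending action. This action is then optimal, so that $D_i^*=D_i$. By Theorem~\ref{thm:lower}(ii), $D_i+M/\chi_i$ is in this case the smallest affine function of $M$ that bounds $\theta_i$ for all $M>0$.

\paragraph{Example.}
The last observation applies to~\eqref{eq:ems}, for which
\[
\theta^*\le\frac{M}{(\lambda_A\wedge\lambda_P)-\lambda}+\tau_1+\tau_2+\tau_3 .
\]
The bound of~\cite{ABG22} has the additional term $M/(\lambda_P-\lambda)$. Take the values $\lambda=0.025$, $\pi=0.3$, $(\tau_1,\tau_2,\tau_3)=(150,20,200)$, $N_A=7$ and $N_P=3.5$ used for illustration there, and let $M=100$. The earlier bound is about $8970$ seconds, whereas~\eqref{eq:new} gives $4832\le\theta^*\le5403$. For the variant~\eqref{eq:ems2}, which the earlier theorem does not cover, we get
\[
\theta^*\le\frac{M}{(\lambda_A\wedge\lambda_P\wedge\lambda_{AP})-\lambda}+\tau_1+\tau_2+\tau_3+\tau_4 .
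\]

The same time suffices to recover from any perturbation of size at most $M$.

\begin{corollary}\label{cor:init}
Under the assumptions of Theorem~\ref{thm:main}, let $v$ satisfy~\eqref{eq:dp} with $v(0,t)=\lambda t$ for $t\ge0$. Suppose that $|v(j,s)-\lambda s-u^*(j)|\le M$ for all $j\in S$ and $s\in[-\tmax,0)$. Then $v(i,t)=\lambda t+u^*(i)$ for all $t\ge D_i+M/\chi_i$.
\end{corollary}

\subsection{Optimality of the assumption and of the constants}

The hierarchy was introduced in~\cite{ABG22} as a condition on the topology that ensures convergence in finite time whichever policies are optimal. Its weak form is exactly the condition needed.

\begin{theorem}\label{thm:necessary}
Fix $\lambda$, the actions, the probabilities and positive sojourn times, with $0$ accessible from every state. Call a vector of costs \emph{admissible} if it is nonnegative and satisfies Assumption~\ref{ass:B}. The following are equivalent:
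\begin{enumerate}[label=(\roman*)]
\item the net is weakly hierarchical;
\item $\theta^*\le M/\uchi+n\tmax$ for all admissible costs and all $M>0$;
\item $\theta^*<\infty$ for all admissible costs and all $M>0$.
\end{enumerate}
\end{theorem}

The first two items of the next proposition show that both ends of~\eqref{eq:new} are sharp. The third shows that routes cannot be replaced by paths in the definition of $D$. The fourth shows that, without weak hierarchy, the additive term can be arbitrarily large even when it is finite.

\begin{proposition}\label{prop:sharp}
There are nets satisfying Assumptions~\ref{ass:A} and~\ref{ass:B}, with $\uchi=\tmax=1$, of each of the following kinds.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, a hierarchical net with $D=d=d^+=n$ and $\theta^*=\lceil M\rceil+n-1$ for all $M>0$.
\item For every $n$, a hierarchical net with $\theta^*=\lceil M\rceil-1$ for all $M>0$.
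\item For every integer $r\ge2$ and every $M\in(0,1]$, a weakly hierarchical net in which all paths have duration at most $2$, and $\theta_1\ge D_1=r$.
\item A family of nets with $n=1$, differing only in one cost through a slack $\delta>0$, such that $k\le\theta^*<\infty$ for every integer $k\geq 1$ with $2^{k+1}\delta<M$.
\end{enumerate}
\end{proposition}

On the nets of item~(i), the bound~\eqref{eq:old} is $nM+n$, while ours is $M+n$.

\subsection{Arbitrary configurations}

Without weak hierarchy, the bulk is still paid only once, but the last part of the transient is governed by a geometric decay. Let $H$ be the larger of $\tmax$ and of the maximal expected time to reach $0$, taken over all proper policies and initial states. Let $\gmin$ be the least positive slack. Neither depends on $M$.

\begin{theorem}\label{thm:general}
Suppose that Assumptions~\ref{ass:A} and~\ref{ass:B} hold, and consider a bulk. Let $i\ne0$, and let $\chi$ be a finite number with $0<\chi\le\chi_i$. For $\varepsilon\in(0,\infty]$, let $N(\varepsilon)$ be the least integer $N\ge0$ such that $2^{-N}\chi H\le\varepsilon$.
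\begin{enumerate}[label=(\roman*)]
\item We have $w(i,t)\le\varepsilon$ for all $t\ge M/\chi+3H\,N(\varepsilon)$.
\item The time $\theta_i$ is finite if and only if $D_i^*$ is finite. In that case $D^*_i\le n\tmax$ and
\[
\theta_i\le M/\chi+3H\,N(\gmin)+\tmax+D_i^* .
\]
\end{enumerate}
Hence, as $M\to\infty$, we have $\theta_i=M/\chi_i+O(1)$ if $\theta_i$ and $\chi_i$ are finite, and $\theta^*=M/\uchi+O(1)$ if $\theta^*$ and $\uchi$ are finite.
\end{theorem}

Item~(i) makes the convergence theorem~\cite[Th.~4]{ABG22} quantitative in the case of a bulk. The finiteness criterion in~(ii) is a state-by-state form of~\cite[Th.~6]{ABG22}, in which cycles of zero duration are disregarded. By Proposition~\ref{prop:sharp}(iv), a term of order $\log(1/\gmin)$ is needed.

\section*{Concluding remarks}

In a sufficiently staffed weakly hierarchical net, the recovery time equals the size of the bulk divided by the margin of the bottleneck, up to an error bounded by sojourn times alone. For staffing, this means that a margin $\uchi\ge M/(\Theta-D)$ guarantees recovery within a target time $\Theta>D$, and that a margin $\uchi\ge M/(\Theta+\tmax)$ is necessary. We have not determined the exact value of $\theta_i-M/\chi_i$. Our proofs rely on the monotonicity of the dynamics, so they do not apply to nets with priorities.

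\appendix

\section{Proofs of the results of Section~\ref{sec:deficit}}

\subsection{Comparison of trajectories}

\begin{lemma}[comparison]\label{lem:comp}
Let $U\subset S\setminus\{0\}$, let $t_0\le t_1$, and let $y,y'$ be real functions on $S\times[t_0-\tmax,t_1]$. Suppose that $y\le Ty$ and $y'\ge Ty'$ on $U\times[t_0,t_1]$, and that $y\le y'$ at all other points. Then $y\le y'$ everywhere.
\end{lemma}

\begin{proof}
Fix $t\in[t_0,t_1]$. The set $E$ of times $s\in[t_0,t]$ such that $t-s\in\sum_at^a\N$ is finite and contains $t$. Suppose that the maximum $m$ of $y-y'$ on $U\times E$ is positive. Let $s$ be the least time at which it is attained, and let $Q\subset U$ be the set of states attaining it at time $s$.

For $j\in Q$, choose $a\in A_j$ attaining the maximum in $(Ty)(j,s)$. Then
\[
m\le\sum_kp^a_k\,(y-y')(k,s-t^a).
\]
Each point $(k,s-t^a)$ lies either in $U\times E$, where $y-y'\le m$, or outside $U\times[t_0,t_1]$, where $y-y'\le0$. So, for every $k\in\supp(a)$, this point lies in $U\times E$ and attains $m$. By the choice of $s$, we get $t^a=0$ and $\supp(a)\subset Q$. A policy selecting these actions has a final class inside $Q$ with only zero sojourn times. This contradicts Assumption~\ref{ass:A}. \qed
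\end{proof}

For $0<\rho<\infty$, call a profile $Y$ \emph{$\rho$-slow} if $t\mapsto Y(t)+\rho t$ is nondecreasing. By convention, every profile is $\infty$-slow. A $\rho$-slow profile is also $\rho'$-slow for all $\rho'\ge\rho$.

\begin{lemma}\label{lem:response}
Let $U\subset S\setminus\{0\}$, and let a profile $Y_\ell$ be given for each $\ell\notin U$. There is a unique function $W:S\times\R\to\R$ such that $W(\ell,\cdot)=Y_\ell$ for $\ell\notin U$, $W=M$ at negative times, and $W=TW$ on $U\times[0,\infty)$. It satisfies $W=TW$ on $U\times\R$. Each $W(i,\cdot)$ is a profile, and it is $\rho$-slow if all the $Y_\ell$ are.
\end{lemma}

We call $W$ the \emph{response} of $U$ to the profiles $Y_\ell$.

\begin{proof}
The operator $T$ is order-preserving. It keeps values in $[0,M]$, because $\min_{a\in A_i}g^a=0$. With the other values prescribed, it is thus an order-preserving self-map of the complete lattice $[0,M]^{U\times[0,\infty)}$. The Knaster--Tarski theorem gives existence, and Lemma~\ref{lem:comp} gives uniqueness. At negative times, both $W$ and $TW$ equal $M$.

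Let $\delta>0$ and $W_\delta(i,t)=W(i,t+\delta)$. The operator $T$ commutes with time shifts and with the addition of constants. The inequality $W_\delta\le W$ holds outside $U\times[-\delta,\infty)$. So does $W\le W_\delta+\rho\delta$, if $\rho<\infty$ and the $Y_\ell$ are $\rho$-slow. By Lemma~\ref{lem:comp}, these inequalities hold everywhere. \qed
\end{proof}

Proposition~\ref{prop:exist} is the case $U=S\setminus\{0\}$ and $Y_0=x$.

\begin{lemma}\label{lem:q}
For $\rho\in(0,\infty]$, the function $q_\rho$ is a $\rho$-slow profile, and it is nonincreasing in $\rho$. Moreover, $q_{\alpha\rho}\le q_\rho+(1-\alpha)M/\alpha$ for $0<\alpha<1$.
\end{lemma}

\begin{proof}
Since $q_\infty=x\le q_\rho\le M$, it suffices to treat finite $\rho$. The formula $q_\rho(t)=\sup_{r\ge0}\{x(t-r)-\rho r\}$ shows that $q_\rho(t)$ is nonincreasing in $t$ and in $\rho$. The function $q_\rho(t)+\rho t=\sup_{s\le t}\{x(s)+\rho s\}$ is nondecreasing. In the supremum defining $q_{\alpha\rho}(t)$, the terms with $\alpha\rho r>M$ are negative and can be dropped. For the others, $(1-\alpha)\rho r\le(1-\alpha)M/\alpha$. \qed
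\end{proof}

\subsection{The lower bound (Theorem~\ref{thm:lower})}

(i) The function $y(k,t)=x(t)$ satisfies $y\le Ty$, because $x$ is nonincreasing and every state $k\neq0$ has an optimal action. Lemma~\ref{lem:comp} gives $w(k,t)\ge x(t)$ for all $k$ and $t$.

Let $F$ be a final class of $\sigma$, and let $\rho=\chi(F)$. By~\eqref{eq:margin}, the restriction of $t^\sigma-g^\sigma/\rho$ to $F$ is orthogonal to $\mu$. Since the chain is irreducible on $F$, there is $h\in\R^F$ with
\[
h_k=t^{\sigma(k)}-g^{\sigma(k)}/\rho+\sum_{l\in F}p^{\sigma(k)}_lh_l\qquad(k\in F).
\]
Adding a constant, we may assume that $h\le0$ and that $h_j=0$ for some $j\in F$.

Fix $s\in\R$. Now set $y(k,t)=x(s)+\rho h_k-\rho(t+\tmax-s)$ for $k\in F$, and $y(k,t)=0$ for $k\notin F$. Using the action $\sigma(k)$, we see that $y\le Ty$ on $F\times\R$. For $k\in F$ and $s-\tmax\le t<s$, we have $y(k,t)\le x(s)\le x(t)\le w(k,t)$. Lemma~\ref{lem:comp}, with $U=F$ and $t_0=s$, yields
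\[
w(j,t)\ge x(s)-\rho(t+\tmax-s)\qquad\text{for all }t\ge s-\tmax .
\]
Taking the supremum over $s\le t+\tmax$ proves~(i).

(ii) If $\uchi<\infty$, the bound on $\theta^*$ follows from~(i) applied to a class of margin $\uchi$. Otherwise it is trivial.

Consider a walk from $i$ to a state $j$, of duration $\tau$. Let $G$ be the sum of its slacks, and let $p>0$ be the product of its transition probabilities. Since $w\ge0$, each step gives $w(i_r,t)\ge-g^{a_r}+p^{a_r}_{i_{r+1}}w(i_{r+1},t-t^{a_r})$. Therefore
\begin{equation}\label{eq:walk}
w(i,t)\ge p\,w(j,t-\tau)-G .
\end{equation}
If the walk uses only optimal actions, then $w(i,t)\ge pM>0$ for $t<\tau$. Hence $\theta_i\ge D_i^*$.

The last bound is trivial if $\chi_i=\infty$. Otherwise, apply~(i) to a class of margin $\chi_i$ accessible from $i$, and take a walk to the resulting state $j$. For $t\ge0$, we have $w(j,t-\tau)\ge w(j,t)\ge M-\chi_i(t+\tmax)$. Then~\eqref{eq:walk} gives the claim with $C_i=\tmax+G/(p\chi_i)$. \qed

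\section{Proofs of the results of Section~\ref{sec:finite}}

\subsection{Proper policies (Proposition~\ref{prop:test} and Lemma~\ref{lem:hier})}

\begin{lemma}\label{lem:extend}
Let $\sigma$ be a policy that agrees with $\sigma^*$ outside a set $V$. If $\sigma$ has a walk to $0$ from every state of $V$, then $\sigma$ is proper.
\end{lemma}

\begin{proof}
From any other state, follow a walk of $\sigma^*$ to $0$. It is a walk of $\sigma$ until it reaches $V$ or $0$. \qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:test}.}
(i) Suppose that a proper policy selects $a$. Removing the first step from one of its shortest walks from $i$ to $0$ gives the required path. Conversely, given the path, select $a$ at $i$, the actions of the path along it, and $\sigma^*$ elsewhere. This policy is proper by Lemma~\ref{lem:extend}.

(ii) Given the two paths, select $a$ at $i$, the actions of the paths along them, and $\sigma^*$ elsewhere. These choices are compatible, since the paths are disjoint and $i$ is the last state of one of them. The policy has a cycle through $i$, and a walk to $0$ from every state of the two paths. It is proper by Lemma~\ref{lem:extend}.

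Conversely, suppose that a proper policy $\sigma$ has a cycle, and let $C$ be one with the fewest steps. Take a walk of $\sigma$ from $C$ to $0$ with the fewest steps. It starts at some state $i$ of $C$ and never meets $C$ again. Remove the first step of this walk, and the first step of $C$ read from $i$. This leaves two disjoint paths from $\supp(\sigma(i))$, to $0$ and to $i$.

For each action $a\in A_i$, the existence of two disjoint paths from $\supp(a)$ to $\{i,0\}$ is a maximum flow problem with unit capacities on the states. \qed

\paragraph{Proof of Lemma~\ref{lem:hier}.}
A policy made of descending actions is acyclic, hence proper, and any other policy is improper. So the usable actions are the descending ones, which gives the first assertion. The descending actions of $i$ lead only to states of $L(i)$. If $i$ has no other action, then $\Cc(i)=\{i\}$, and this set contains no final class.

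Otherwise, delete the descending actions of $i$, and let $R$ be the set of states that remain accessible from $i$. By~\cite[Lemma~2]{ABG22}, $0\notin R$, and $R$ is the strongly connected component of $i$ after the deletion, which is the set denoted by $\Cc(i)$ there. A walk that avoids $L(i)$ uses no deleted action, so $\Cc(i)\subset R$. Every state of $L(i)$ has a descending path to $0$ that avoids $i$. Thus $R$ does not meet $L(i)$, and $R\subset\Cc(i)$.

The final classes contained in $R$ are exactly those of the SMDP restricted to $R$ and to the remaining actions. By~\cite[Prop.~4 and Lemma~3]{ABG22}, the growth rate of this SMDP, for the reduced costs $c^a-\lambda t^a$, is the least of their margins. \qed

\subsection{The transience bound (Theorem~\ref{thm:main} and its corollaries)}

Let $i\ne0$. We use three facts that follow directly from the definitions.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
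\item The set $L(i)$ contains $0$ but not $i$, and a route that starts in $L(i)$ stays in $L(i)$.
\item The set $\Cc(i)$ contains $i$ and is disjoint from $L(i)$. Every action of a state of $\Cc(i)$ has its support in $\Cc(i)\cup L(i)$.
\item If $\ell\in L(i)$, then $L(\ell)\subset L(i)\setminus\{\ell\}$.
\end{enumerate}

\begin{lemma}\label{lem:key}
Suppose that the net is weakly hierarchical. Let $i\ne0$, $U=\Cc(i)$, and $\rho=\alpha\chi^{(i)}\in(0,\infty]$ with $0<\alpha<1$. Let $W$ be the response of $U$ to $\rho$-slow profiles $(Y_\ell)_{\ell\notin U}$. Then, for every $t\in\R$, there is a route $\gamma$ from $i$ to some $\ell\in L(i)$, with all its other states in $U$, such that
\[
W(i,t)\le Y_\ell\big(t-|\gamma|\big).
\]
\end{lemma}

\begin{proof}
For $s\in\R$, let $\sigma_s$ be a policy that attains the maximum in $(TW)(j,s)$ at each $j\in U$, and agrees with $\sigma^*$ outside $U$.

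\emph{Step 1: $\sigma_s$ is proper.} Suppose that $\sigma_s$ has a final class $F\subset U$. Then $\chi^{(i)}\le\chi(F)<\infty$, so that $\rho<\chi(F)$. By Lemma~\ref{lem:response}, every $W(k,\cdot)$ is $\rho$-slow. For $j\in F$ and $a=\sigma_s(j)$, it follows that
\[
W(j,s)=-g^a+\sum_kp^a_k\,W(k,s-t^a)\le-g^a+\rho t^a+\sum_kp^a_k\,W(k,s).
\]
Averaging with the invariant probability $\mu$ of $F$ gives $\langle\mu,g^{\sigma_s}\rangle\le\rho\langle\mu,t^{\sigma_s}\rangle$. By~\eqref{eq:margin}, this means $\chi(F)\le\rho$, a contradiction.

Hence, from each state of $U$, some walk of $\sigma_s$ leaves $U$. By (F2), it enters $L(i)$ when it first does so. From there, a walk of $\sigma^*$ leads to $0$. This walk is a route, so it stays in $L(i)$ by (F1), and it is therefore a walk of $\sigma_s$. By Lemma~\ref{lem:extend}, $\sigma_s$ is proper. In particular, it is acyclic and its actions are usable.

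\emph{Step 2: construction of the route.} We extend a route $\gamma$ starting at $i$ in stages. Write $V$ for the set of its states, and put $s=t-|\gamma|$. We maintain the property
\begin{equation}\label{eq:inv}
W(k,s)\ge W(i,t)\qquad\text{for all }k\in V .
\end{equation}
It holds for the route reduced to $i$.

Suppose that $V\subset U$. As long as the last state $j$ of $\gamma$ satisfies $\supp(\sigma_s(j))\cap V\ne\emptyset$, extend $\gamma$ by the action $\sigma_s(j)$ to a state of this intersection. These steps change neither $V$ nor $s$. They form a walk of the acyclic policy $\sigma_s$, so there are finitely many of them. We arrive at a state $j\in V$ such that the support of $a=\sigma_s(j)$ is disjoint from $V$. Since $g^a\ge0$,
\[
W(i,t)\le W(j,s)\le\sum_kp^a_k\,W(k,s-t^a).
\]
Choose $k\in\supp(a)$ with $W(k,s-t^a)\ge W(i,t)$, and extend $\gamma$ by the action $a$ to $k$. The state $k$ is new, so $V$ becomes $V\cup\{k\}$ and $s$ becomes $s-t^a$. Property~\eqref{eq:inv} holds at $k$ by construction. It still holds at the other states, because $W$ is nonincreasing in time. This completes a stage.

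Each stage enlarges $V$, so some stage adds a state $\ell\notin U$, and we stop there. Then $\ell\in L(i)$ by (F2), and~\eqref{eq:inv} at $\ell$ is the claimed inequality. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Fix $\alpha\in(0,1)$. We show, by induction on the cardinality of $L(i)$, that
\begin{equation}\label{eq:alpha}
w(i,t)\le\max_{\gamma\in\Gamma_i}q_{\alpha\chi(\gamma)}\big(t-|\gamma|\big)\qquad\text{for all }t\in\R .
\end{equation}
If $L(i)$ is empty, then $i=0$, and both sides equal $x(t)$.

Let $i\ne0$, $U=\Cc(i)$ and $\rho=\alpha\chi^{(i)}$. For $\ell\in L(i)$, set
\[
Y_\ell(t)=\max_{\gamma'\in\Gamma_\ell}q_{\rho\wedge\alpha\chi(\gamma')}\big(t-|\gamma'|\big),
\]
and set $Y_\ell\equiv M$ for the other states $\ell\notin U$. By Lemma~\ref{lem:q}, these are $\rho$-slow profiles. By (F3), the induction hypothesis applies to each $\ell\in L(i)$. Since $q_\rho$ is nonincreasing in $\rho$, we obtain $w(\ell,\cdot)\le Y_\ell$ for all $\ell\notin U$. Let $W$ be the response of $U$ to these profiles. Lemma~\ref{lem:comp} gives $w\le W$.

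Given $t$, Lemma~\ref{lem:key} now provides $\ell\in L(i)$, a route $\gamma$ from $i$ to $\ell$, and a route $\gamma'\in\Gamma_\ell$ such that
\[
w(i,t)\le q_{\rho\wedge\alpha\chi(\gamma')}\big(t-|\gamma|-|\gamma'|\big).
\]
The states of $\gamma$ other than $\ell$ lie in $U$, and those of $\gamma'$ lie in $L(i)$. The two routes thus share only the state $\ell$, and their concatenation $\gamma''\in\Gamma_i$ has length $|\gamma|+|\gamma'|$. Since $\gamma''$ contains $i$ and the states of $\gamma'$, we also have $\alpha\chi(\gamma'')\le\rho\wedge\alpha\chi(\gamma')$. This proves~\eqref{eq:alpha}.

Letting $\alpha\to1$ and using Lemma~\ref{lem:q}, we get~\eqref{eq:main}. The upper bound in~\eqref{eq:sandwich} follows from $\chi(\gamma)\ge\uchi$ and $|\gamma|\le D$. The lower bound is Theorem~\ref{thm:lower}(i) if $\uchi<\infty$, and follows from $w(0,\cdot)=x$ otherwise. \qed

\paragraph{Proof of Corollary~\ref{cor:bulk}.}
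The right-hand side of~\eqref{eq:main} vanishes as soon as $t\ge|\gamma|+M/\chi(\gamma)$ for all $\gamma\in\Gamma_i$. This gives~\eqref{eq:state}, since $|\gamma|\le D_i$ and $\chi(\gamma)\ge\chi_i$. The matching lower bounds are in Theorem~\ref{thm:lower}(ii). \qed

\paragraph{Proof of Corollary~\ref{cor:init}.}
The function $y(i,t)=\lambda t+u^*(i)-v(i,t)$ satisfies $y=Ty$ for $i\ne0$ and $t\ge0$. By Lemma~\ref{lem:comp}, it is at most the deficit of the bulk of size $M$. So $y(i,t)\le0$ for $t\ge D_i+M/\chi_i$, by~\eqref{eq:main}.

For $t\ge0$, we also have $y(0,t)=0$ and $y(i,t)\ge\sum_jp^{a}_jy(j,t-t^a)$, where $a=\sigma^*(i)$. By induction along the acyclic policy $\sigma^*$, we get $y(i,t)\ge0$ as soon as $t$ is at least the longest duration of a walk of $\sigma^*$ from $i$ to $0$. Such a walk is a route with no repeated state, so its duration is at most $D_i$. \qed

\subsection{Arbitrary configurations (Theorem~\ref{thm:general})}

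We discard the states that are not accessible from $i$. This changes neither $u^*$, nor the slacks, nor $w$ on the remaining states, and all remaining margins are at least $\chi$. By Lemma~\ref{lem:extend}, a proper policy of the smaller net extends to a proper policy of the original one. So $H$ still bounds the expected times to reach $0$. We keep the original values of $\tmax$ and $\gmin$.

\emph{Step 1: affine regimes.} We claim that for each $\rho\in(0,\chi]$ there is $h\in[0,H]^S$ such that
\begin{equation}\label{eq:h}
h_0=0,\qquad h_j=\max_{a\in A_j}\Big\{t^a-g^a/\rho+\sum_kp^a_kh_k\Big\}\quad(j\ne0).
\end{equation}
If $\rho<\chi$, Assumption~\ref{ass:B} holds with $\lambda+\rho$ in place of $\lambda$. Let $u^\rho$ be the corresponding solution of~\eqref{eq:bellman}. Then $h=(u^*-u^\rho)/\rho$ satisfies~\eqref{eq:h}. A policy $\sigma$ attaining the maxima consists of actions that are optimal for the rate $\lambda+\rho$, so it is proper. Iterating $h_j\le t^{\sigma(j)}+\sum_kp_k^{\sigma(j)}h_k$ gives $h\le H$. Iterating $h_j\ge\sum_kp_k^{\sigma^*(j)}h_k$ gives $h\ge0$. For $\rho=\chi$, take a cluster point of these vectors as $\rho\uparrow\chi$.

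\emph{Step 2: reducing the deficit.} Let $t_0\ge0$, $B>0$ and $\rho\in(0,\chi]$. Suppose that $w\le B$ at all times $t\ge t_0-\tmax$. We claim that $w\le\rho H$ at all times $t\ge t_1$, where $t_1=t_0+B/\rho$.

By~\eqref{eq:h}, the function $y'(j,t)=B+\rho h_j-\rho(t-t_0)$ satisfies $y'=Ty'$. It is at least $B$ before $t_0$, and $y'(0,t)\ge0=w(0,t)$ on $[t_0,t_1]$. Lemma~\ref{lem:comp} gives $w(j,t_1)\le\rho h_j\le\rho H$. The claim follows, since $w$ is nonincreasing in time.

\emph{Step 3: proof of (i).} Step~2 with $t_0=0$, $B=M$ and $\rho=\chi$ shows that $w\le\chi H$ from time $M/\chi$ on. Suppose that $w\le B$ from some time $s\ge0$ on, where $0<B\le\chi H$. Step~2 with $t_0=s+\tmax$ and $\rho=B/(2H)$ shows that $w\le B/2$ from time $s+\tmax+2H\le s+3H$ on. Repeating this $N(\varepsilon)$ times proves~(i), simultaneously for all the states accessible from $i$.

\emph{Step 4: proof of (ii).} If $D_i^*=\infty$, then $\theta_i=\infty$ by Theorem~\ref{thm:lower}(ii). Suppose that $D^*_i<\infty$. Every cycle within a walk of optimal actions from $i$ then has zero duration, since it could be repeated. Removing the cycles shows that $D_i^*\le n\tmax$.

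Let $s_0=M/\chi+3HN(\gmin)+\tmax$. By Step~3, at times $s\ge s_0$ a non-optimal action contributes a nonpositive term to $(Tw)(j,s)$. An optimal action contributes a nonnegative term. So the maximum is attained by an optimal action.

Let $t=s_0+D^*_i$. Let $R$ be the set of pairs $(j,t-\tau)$ such that some walk of optimal actions from $i$ to $j$ has duration $\tau$. This set is finite, it contains $(i,t)$, and all its times are at least $s_0$. Suppose that the maximum $m$ of $w$ on $R$ is positive. Let $s$ be the least time at which it is attained, and let $Q$ be the set of states $j$ with $(j,s)\in R$ and $w(j,s)=m$. Then $0\notin Q$. For $j\in Q$, some optimal action $a$ satisfies $m=\sum_kp^a_kw(k,s-t^a)$, and $(k,s-t^a)\in R$ for all $k\in\supp(a)$. As in Lemma~\ref{lem:comp}, this forces $t^a=0$ and $\supp(a)\subset Q$, which contradicts Assumption~\ref{ass:A}. Hence $w(i,t)=0$.

The last sentence of the theorem follows by combining Theorem~\ref{thm:lower}(ii) with~(ii), taking $\chi=\chi_i$ for $\theta_i$, and $\chi=\uchi$ at every state for $\theta^*$. \qed

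\subsection{Optimality (Theorem~\ref{thm:necessary} and Proposition~\ref{prop:sharp})}

In the constructions below, we prescribe numbers $g^a\ge0$ that vanish on at least one action of each state, and we set $c^a=\lambda t^a+g^a$. Then $u=0$ solves~\eqref{eq:bellman}. Once Assumptions~\ref{ass:A} and~\ref{ass:B} are checked, the $g^a$ are therefore the slacks.

\paragraph{Proof of Theorem~\ref{thm:necessary}.}
Assumption~\ref{ass:A} holds because sojourn times are positive. Corollary~\ref{cor:bulk} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that a proper policy $\sigma$ has a cycle through a state $i$. Set $g^a=0$ on the actions of $\sigma$, and $g^a=1$ on the others. Since $\sigma$ is proper, every final class uses an action that $\sigma$ does not select, and so has a positive margin. The costs are thus admissible. The cycle consists of optimal actions and has positive duration, so $D_i^*=\infty$. Theorem~\ref{thm:lower}(ii) gives $\theta_i=\infty$ for every $M>0$, and (iii) fails. \qed

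\paragraph{Proof of Proposition~\ref{prop:sharp}.}
We label each action by the pair $(g^a,t^a)$. A \emph{loop} is an action that stays at its state with probability $1$.

(i) Give each state $i\ge1$ an action $(0,1)$ leading to $i-1$, and a loop $(1,1)$. The net is hierarchical, and its final classes are the loops, of margin $1$. The equation for the deficit is $w(i,t)=\max\{w(i-1,t-1),\,w(i,t-1)-1\}$. Its solution is
\[
w(i,t)=\min\big\{M,\ \max\{0,\ M+i-1-\lfloor t\rfloor\}\big\}\qquad(i\ge1).
\]
Hence $\theta_i=\lceil M\rceil+i-1$.

(ii) Give each state $i\ge1$ an action $(0,0)$ leading to $0$, and a loop $(1,1)$. Then $w(i,t)=\max\{0,M-1-\lfloor t\rfloor\}$ for $t\ge0$, so that $\theta_i=\lceil M\rceil-1$.

(iii) Set $m_0=M$, and for $1\le k\le r$ set $\epsilon_k=m_{k-1}/2$ and $m_k=\epsilon_k^2$. The states are $0$, $1$, and $j_k,j'_k$ for $1\le k\le r$. For each $k$:
\begin{itemize}
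\item state $1$ has an action $(0,0)$ leading to $j'_k$ with probability $\epsilon_k$, and to $j_k$ otherwise;
\item state $j'_k$ has an action $(0,1)$ leading to $j_k$;
\item state $j_k$ has an action $(0,0)$ leading to $0$, and an action $(\epsilon_k,0)$ leading to $1$.
\end{itemize}
A policy with a cycle must select, for some $k$, the $k$th action of state $1$ and the action from $j_k$ to $1$. It then has the final class $\{1,j_k,j'_k\}$, of margin $\epsilon_k/\epsilon_k=1$. So the net is weakly hierarchical and $\uchi=1$. A path visits state $1$ at most once, so its duration is at most $2$. All actions are usable because $r\ge2$. Only the first visits to the states $j_k$ can contribute to the length of a route, and each can contribute $1$, so $D_1=r$. Finally,
\[
w(1,t)\ge\epsilon_k\,w(j_k,t-1)\ge\epsilon_k\big(w(1,t-1)-\epsilon_k\big).
\]
By induction on $k$, we get $w(1,t)\ge m_k>0$ for $t<k$. Hence $\theta_1\ge r$.

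(iv) Give state $1$ an action $(0,0)$ leading to $0$, a loop $(1,1)$, and an action $(\delta,1)$ leading to $0$ or $1$ with equal probabilities. The only final class is the loop, so $\uchi=1$. Since $D_1^*=0$, Theorem~\ref{thm:general} shows that $\theta_1$ is finite. The third action gives $w(1,t)+2\delta\ge\frac12\big(w(1,t-1)+2\delta\big)$. Therefore $w(1,t)\ge2^{-k}M-2\delta$ for $t<k$, and this is positive when $2^{k+1}\delta<M$. \qed

\end{document}
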